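# Sensitivity to noise of optimal control problems with a state constraint of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract:** A control-affine problem with one state constraint of order $q$ is perturbed by white noise of small intensity $\sigma$, and the constraint is imposed almost surely. The controls are unrestricted and the cost is strongly convex in the control. We assume global Lipschitz, growth and order conditions. We also assume that the unperturbed solution is unique, is continuous, starts off the constraint and satisfies a second order sufficient condition. The optimal value then changes by $(\Lambda+o(1))\sigma^{4q/(2q+1)}$, where $\Lambda$ is a universal constant times an explicit integral involving the density of the multiplier. No structure of the contact set is assumed. If $q\ge2$ and the multiplier is carried by finitely many nondegenerate touch points, the first correction is an explicit multiple of $\sigma^2\log(1/\sigma)$.

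**Keywords:** sensitivity analysis, nonlinear optimal control, higher order state constraints, small noise expansions.

## 1. Introduction

Sensitivity analysis describes what a disturbance costs and how the optimal control responds to it. For state constrained problems the answer depends on the *order* $q$ of the constraint, that is, on the number of time differentiations after which the control appears.

For $q=1$ and smooth perturbations, the solutions are Lipschitz stable (Dontchev and Hager, 1998). Malanowski (2011) proved their directional differentiability under a weakened second order condition, for arbitrary contact sets. His argument rests on polyhedricity and, as he points out, does not extend to $q\ge2$. In that case the multiplier is only a measure, and its atoms produce curvature terms (Bonnans and Hermant, 2009). A boundary arc may also be preceded by infinitely many touch points (Robbins, 1980). Lipschitz stability for $q=2$ is due to Hermant (2009).

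In this paper the disturbance is white noise of intensity $\sigma$, and the constraint has to be maintained by feedback. For unconstrained problems, Fleming (1971) expanded the optimal value $V_\sigma$ in powers of $\sigma^2$ in regions of regularity. Constrained problems with $q=1$ were studied by Lasry and Lions (1989). Convergence rates $O(\sigma)$ for special data, with one-sided improvements, are given in Han and Tu (2022) and Dutta, Nguyen and Tu (2025). Some constrained problems can be linearized by a logarithmic transformation (see De Angelis and Ekström, 2026). In related linear problems with $q=1$, a correction $\sigma^{4/3}$ with an Airy eigenvalue is classical (Groeneboom, 1989; Hsu, 1989; Ferrari and Spohn, 2005). We know of no corresponding result for $q\ge2$.

We treat nonlinear systems and all orders, under assumptions (A1)–(A4) of Section 3, which are summarized in the abstract. Let $\nu$ be the Lebesgue density of the multiplier. Theorem 1 states that

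$$V_\sigma=V_0+\sigma^{\frac{4q}{2q+1}}\Big(c_q\int_0^1\big(r^{2q-1}|\widehat s|^{4q}\nu^2\big)^{\frac1{2q+1}}dt+o(1)\Big).\tag{1}$$

Here $r$ is the price of control in the direction of the constraint, $\widehat s$ is the noise coefficient in that direction, and $c_q\in(0,\infty)$ depends on $q$ only. The exponent comes from a balance. Correcting the noise on a time scale $\tau$ costs $\sigma^2/\tau$ and requires a safety margin $\sigma\tau^{q-1/2}$. The theorem also gives the mean margin on $\{\nu>0\}$. If the integral in (1) is positive, it shows that nearly optimal controls deviate by the exact order $\sigma^{2q/(2q+1)}$.

The singular part of the multiplier does not enter (1). Theorem 2 treats the case where $q\ge2$ and the multiplier is supported by a finite set $\Theta$ of nondegenerate touch points. Then

$$V_\sigma=V_0+\sigma^2\log\frac1\sigma\,\Big(\sum_{\theta\in\Theta}r(\theta)|\widehat s(\theta)|^2+o(1)\Big).\tag{2}$$

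Section 2 studies a model problem for a chain of integrators, which defines $c_q$. Localization to a long-time model problem is familiar from optimal tracking (Cai, Rosenbaum and Tankov, 2017). Here no explicit solution of the model is available, and we use log-concavity and superposition instead. In Section 3 we formulate the control problem and turn the second order condition into a pathwise inequality. The expansions are proved in Section 4.

## 2. Model problem for a chain of integrators

We write $Iv(t)=\int_0^tv$, and $\|\cdot\|_p$ is the $L^p$ norm in the time variable. By $B$ we denote a scalar Brownian motion with respect to the given filtration. For a continuous adapted process $M$ with $M(0)=0$, the notation

$$z^{(q)}=v+\dot M$$

means that $z$ is adapted with $C^{q-1}$ paths, $v$ is progressively measurable with square integrable paths, and $z^{(q-1)}=z^{(q-1)}(0)+Iv+M$. We say that $z$ is *at rest* at $t$ if $z^{(j)}(t)=0$ for all $j<q$.

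We begin with a feedback that confines the chain to a tube, at a cost controlled by the noise actually present.

LEMMA 1 *Let $\tau\in C^q[0,T]$ be positive, with $|\tau^{j-1}\tau^{(j)}|\le C_\tau$ for $1\le j\le q$. Let $M$ be a continuous martingale with $M(0)=0$ and $d\langle M\rangle\le a^2dt$, where $a>0$. Then the solution of*

$$\dot\zeta_j=\frac{\zeta_{j+1}-\zeta_j}{\tau}\quad(1\le j<q),\qquad d\zeta_q=-a\tan\frac{\zeta_q}{a}\,\frac{dt}\tau+\frac{dM}{\sqrt\tau},\qquad\zeta(0)=0,\tag{3}$$

*satisfies $|\zeta_q|<\pi a/2$ on $[0,T]$. The process $z=\tau^{q-1/2}\zeta_1$ starts at rest and satisfies $z^{(q)}=v+\dot M$, where $v$ is a function of $(t,\zeta)$, smooth in $\zeta$. With $C$ depending only on $q$ and $C_\tau$,*

$$|z|\le2a\tau^{q-1/2},\qquad\mathbb E\|v\|_2^2\le C\,\mathbb E\int_0^T\frac{d\langle M\rangle}\tau.\tag{4}$$

*Proof.* The function $\Psi=-a^2\log\cos(\cdot/a)$ satisfies $\Psi''=1+\Psi'^2/a^2$. Let $\vartheta\le T$ be a stopping time up to which $\Psi(\zeta_q)$ is bounded. Itô's formula gives

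$$\mathbb E\Psi(\zeta_q(\vartheta))+\frac12\mathbb E\int_0^\vartheta\Psi'(\zeta_q)^2\frac{dt}\tau\le\frac12\mathbb E\int_0^T\frac{d\langle M\rangle}\tau.$$

Hence $\zeta_q$ does not reach $\pm\pi a/2$, and the estimate holds with $\vartheta=T$.

For $j<q$ we have $\tau\frac d{dt}\zeta_j^2\le\zeta_{j+1}^2-\zeta_j^2$. Therefore $\|\zeta_j\|_\infty\le\|\zeta_{j+1}\|_\infty$ and $\int\zeta_j^2/\tau\le\int\zeta_{j+1}^2/\tau$. By induction,

$$z^{(j)}=\tau^{q-j-1/2}\Big(\zeta_{j+1}+\sum_{i\le j}a_{ij}\zeta_i\Big),\qquad j<q,$$

where the $a_{ij}$ are polynomials in the functions $\tau^{l-1}\tau^{(l)}$, $l\le j$. One more differentiation gives $z^{(q)}=v+\dot M$ with $|v|\le C\tau^{-1/2}(|\Psi'(\zeta_q)|+|\zeta|)$. Since $|\zeta_q|\le|\Psi'(\zeta_q)|$, (4) follows. ∎

For $z\in C[0,T]$ put $\Phi(z)=\int_0^Tz\,dt$ if $z\ge0$, and $\Phi(z)=+\infty$ otherwise. Let $\mathcal P$ be the space of polynomials of degree less than $q$. Define

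$$G(P)=\mathbb E\,e^{-\Phi(P+I^{q-1}B)},\qquad\gamma(T)=-\log\sup_{P\in\mathcal P}G(P).\tag{5}$$

The functionals $\Phi_k(z)=\min\{k,\int_0^T(z^++kz^-)dt\}$, $k\ge1$, increase to $\Phi$. The corresponding functions $G_k$ are continuous on the one-point compactification of $\mathcal P$, with $G_k(\infty)=e^{-k}$, and they decrease to $G$. By compactness, the supremum in (5) is attained and

$$\gamma_k(T):=-\log\max G_k\ \uparrow\ \gamma(T).\tag{6}$$

The next lemma is a robust form of the lower bound in the variational formula of Boué and Dupuis (1998).

LEMMA 2 *Let $z_i^{(q)}=v_i+\dot B_i+\dot N_i$ on $[0,T]$, where the $B_i$ are Brownian motions and $\|N_i\|_\infty\to0$ in probability. Suppose that $z_i\ge0$ on deterministic sets $E_i\subset[0,T]$ with $|E_i|\to T$. Put $Y_i=\int_{E_i}z_i\,dt+\frac12\|v_i\|_2^2$. Then, for any events $A_i$ with $\mathbb P(A_i)\to1$,*

$$\liminf_{i\to\infty}\mathbb E[1_{A_i}Y_i]\ge\gamma(T).$$

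*Proof.* Fix $k$. Let $\tilde v_i$ equal $v_i$ until $\frac12\int_0^tv_i^2$ reaches $k^2$, and zero afterwards. Let $P_i\in\mathcal P$ be the Taylor polynomial of $z_i$ at $0$, and put

$$\tilde z_i=P_i+I^{q-1}(B_i+I\tilde v_i),\qquad\tilde Y_i=\Phi_k(\tilde z_i)+\tfrac12\|\tilde v_i\|_2^2\le k+k^2.$$

By Girsanov's theorem, $\mathbb E\exp(-\int\tilde v_i\,dB_i-\tilde Y_i)\le\max G_k$. Jensen's inequality then gives $\mathbb E\tilde Y_i\ge\gamma_k(T)$.

If $Y_i\ge k^2$, then $\tilde Y_i\le(1+1/k)Y_i$. Suppose instead that $Y_i<k^2$, $\|N_i\|_\infty\le\epsilon$ and $\|B_i\|_\infty\le1/\epsilon$. Then $\tilde v_i=v_i$ and $\|\tilde z_i-z_i\|_\infty\le C\epsilon$. Moreover, $\|z_i-P_i\|_\infty$ and $\int_{E_i}|P_i|$ are bounded by a constant $C_{k,\epsilon}$. Since $|E_i|\to T$, equivalence of norms on $\mathcal P$ gives a bound of the same kind for $\|z_i\|_\infty$ when $i$ is large. Thus

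$$\tilde Y_i\le Y_i+C_{k,\epsilon}(T-|E_i|)+Ck\epsilon.$$

Altogether,

$$\gamma_k(T)\le(1+1/k)\liminf\mathbb E[1_{A_i}Y_i]+Ck\epsilon+(k+k^2)\,\mathbb P(\|B\|_\infty>1/\epsilon).$$

Let $\epsilon\to0$, and then use (6). ∎

PROPOSITION 1 *The limit*

$$c_q:=\lim_{T\to\infty}\frac{\gamma(T)}T=\sup_{T>0}\frac{\gamma(T)}T\tag{7}$$

*exists, and $0<c_q<\infty$.*

*Proof.* The Markov property of the chain gives $\gamma(T_1+T_2)\ge\gamma(T_1)+\gamma(T_2)$. Since $G<1$ and its supremum is attained, $\gamma>0$. Fekete's lemma yields (7) and $c_q>0$.

Take $z$ from Lemma 1 with $M=B$ and $a=\tau=1$. Lemma 2, applied to the constant sequence $z+2$, gives $\gamma(T)\le CT$. ∎

REMARK 1 For $q=1$, the Feynman–Kac formula identifies $c_1$ with the lowest Dirichlet eigenvalue of $-\frac12\frac{d^2}{dz^2}+z$ on $(0,\infty)$. Thus $c_1=2^{-1/3}|a_1|$, where $a_1$ is the first zero of the Airy function.

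In (5) both ends of the chain are free. We now show that the same rate is achieved by processes which can be concatenated.

PROPOSITION 2 *For each $\epsilon\in(0,1)$ there exist $T>0$, a smooth function $\chi:[0,T]\to[0,1]$, and processes $z\ge0$ and $v$ adapted to the filtration of $B$, such that $z^{(q)}=v+\chi\dot B$, $z$ is at rest at $0$ and $T$, and*

$$\int_0^T(1-\chi)^2dt\le\epsilon T,\qquad\mathbb E\int_0^T\big(z+\tfrac12v^2\big)dt\le(c_q+\epsilon)T.$$

*Proof.* Let $P$ maximize $G$. Let $X$ be the canonical process on Wiener space, and put $z_0=P+I^{q-1}X$. We work under the probability $Q$ with the bounded density $\exp(\gamma(T)-\Phi(z_0))$. Its entropy relative to Wiener measure is $\gamma(T)-\mathbb E_Q\Phi(z_0)$.

For any law of finite relative entropy there is an adapted $v_0$ such that $B=X-Iv_0$ is a Brownian motion in the canonical filtration and the entropy equals $\frac12\mathbb E_Q\|v_0\|_2^2$ (Föllmer, 1985; see also Lehec, 2013). Hence

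$$z_0\ge0,\qquad z_0^{(q)}=v_0+\dot B,\qquad\mathbb E_Q\int_0^T\big(z_0+\tfrac12v_0^2\big)dt=\gamma(T)\le c_qT.$$

For large $T$, each of $[0,\epsilon T/2]$ and $[T-\epsilon T/2,T]$ contains an interval $[a,a+1]$ of expected cost at most $4c_q/\epsilon$. Taylor's formula and equivalence of norms on $\mathcal P$ give, for $t\in[a,a+1]$ and $j<q$,

$$|z_0^{(j)}(t)|\le C\int_a^{a+1}(z_0+|v_0|)\,dt'+C\max_{[a,a+1]}|B-B(a)|.$$

So $\mathbb E_Q|z_0^{(j)}(t)|\le C_\epsilon$ on these two intervals, uniformly in $T$.

The law of $z_0^{(j)}(t)$ under $Q$ is log-concave. To see this, replace $X$ by its piecewise linear interpolation and $\Phi$ by the convex functional $\int(z^++kz^-)$. Affine images of finite-dimensional log-concave laws are log-concave (Prékopa, 1973), and so are their weak limits.

A real random variable $\xi$ with a log-concave law satisfies $\mathbb E\xi^2\le C(\mathbb E|\xi|)^2$, with an absolute constant (Borell, 1974). Therefore $\mathbb E_Q|z_0^{(j)}(t)|^2\le C_\epsilon$ on both intervals.

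Let $\chi$ rise smoothly from $0$ to $1$ on the first interval, return to $0$ on the second, and be locally constant elsewhere. Then

$$(\chi z_0)^{(q)}=\tilde v+\chi\dot B,\qquad\tilde v=\chi v_0+\sum_{j<q}\binom qj\chi^{(q-j)}z_0^{(j)}.$$

The expected cost of $(\chi z_0,\tilde v)$ is at most $c_qT+C_\epsilon$, which is at most $(c_q+\epsilon)T$ for large $T$.

Finally, let $z$ and $v$ be the conditional expectations of $\chi z_0$ and $\tilde v$ given the whole path of $B$. Since $B$ is a Brownian motion in the larger filtration, they have versions adapted to the filtration of $B$. The linear equation, the sign and the end conditions are preserved. By Jensen's inequality the cost does not increase. ∎

## 3. Optimal control problem

Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. Consider the problem

$$(\mathrm O)_\sigma\qquad\begin{array}{l}V_\sigma=\inf\mathbb EJ(x,u),\qquad J(x,u)=\int_0^1g(x(t),u(t))\,dt,\\[2pt]\text{subject to}\\[2pt]dx=(f(x)+F(x)u)\,dt+\sigma\Sigma(x)\,dW,\qquad x(0)=x_0,\\[2pt]\varphi(x(t))\le0\quad\text{for all }t\in[0,1],\text{ almost surely.}\end{array}$$

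Here $x\in\mathbb R^n$ and $\varphi$ is scalar. The control $u\in\mathbb R^m$ is progressively measurable, with $\mathbb E\|u\|_2^2<\infty$. Problem $(\mathrm O)_0$ is understood as a deterministic one. Define

$$\psi_0=-\varphi,\quad\psi_{j+1}=D\psi_jf,\quad b=D\psi_{q-1}F,\quad s=D\psi_{q-1}\Sigma,\quad\iota=\tfrac12\operatorname{tr}(\Sigma^*D^2\psi_{q-1}\Sigma).$$

Assume that, for some $\alpha>0$:

(A1) The functions $f,F,\Sigma,\psi_0,\dots,\psi_q$ are smooth, with bounded first and second derivatives, and $F,\Sigma$ are bounded. The function $g$ is of class $C^2$, with bounded second derivatives and $D^2_{uu}g\ge\alpha\,\mathrm{Id}$. Moreover, $g(x,u)\ge\alpha|u|^2-1/\alpha$ whenever $\varphi(x)\le0$.

(A2) For $j\le q-2$ the functions $D\psi_jF$, $D\psi_j\Sigma$ and $\operatorname{tr}(\Sigma^*D^2\psi_j\Sigma)$ vanish. Moreover, $|b|\ge\alpha$ on $\{\varphi\le0\}$.

(A3) $\varphi(x_0)<0$, problem $(\mathrm O)_0$ has a unique global solution $(\widehat x,\widehat u)$, and $\widehat u$ is continuous.

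Condition (A2) says that the constraint has order $q$ and that the noise does not act on it earlier than the control does. The noise may be degenerate, and it need not lie in the range of $F$.

A hat denotes evaluation along the reference solution. Put

$$\Delta x=x-\widehat x,\quad\Delta u=u-\widehat u,\quad y=-\varphi(x),\quad z=y-\widehat y,\quad v=\psi_q(x)+b(x)u-\widehat y^{(q)}.$$

By (A2), $\widehat y\in C^q[0,1]$ and $\widehat y^{(q)}=\widehat\psi_q+\widehat b\widehat u$. By Itô's formula, $y^{(j)}=\psi_j(x)$ for $j<q$. So $z$ starts at rest and

$$z^{(q)}=v+\sigma^2\iota(x)+\sigma s(x)\dot W.\tag{8}$$

Let $M_0=\{t\mid\widehat y(t)=0\}$ be the contact set. For $\bar u\in L^2$, let $\bar x$ solve the linearized state equation with $\bar x(0)=0$, and put $\bar z=-D\widehat\varphi\,\bar x$. Linearization of (8) for $\sigma=0$ gives

$$\bar z^{(q)}=\widehat b\bar u+D\widehat\psi_q\bar x+(D\widehat b\,\bar x)\widehat u.\tag{9}$$

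Since $\widehat b\ne0$, every function in $W^{q,2}$ that starts at rest is of the form $\bar z$. The choice $\bar z=t^q$ gives $\widehat y+\bar z>0$, which is Robinson's constraint qualification.

Let $H(x,u,p)=g(x,u)+\langle p,f(x)+F(x)u\rangle$. The Lagrange multiplier rule (see Bonnans and Shapiro, 2000) provides a finite measure $\mu\ge0$ on $M_0$ and an adjoint function $p$ such that

$$p(t)=\int_t^1D_x\widehat H^*\,dt'+\int_{(t,1]}D\widehat\varphi^*\,d\mu,\qquad D_u\widehat H=0.\tag{10}$$

The measure is unique, because the functions $\bar z$ are dense in $C(M_0)$. Write $\mu=\nu\,dt+\mu^\perp$, where $\mu^\perp$ is singular and $\nu=0$ outside $\operatorname{supp}\mu$. Define

$$R=D^2_{uu}\widehat g,\qquad r=(\widehat bR^{-1}\widehat b^*)^{-1},\qquad\omega=\big(r^{2q-1}|\widehat s|^{4q}\nu^2\big)^{\frac1{2q+1}}.$$

A direction $\bar u$ is *critical* if $\bar z\ge0$ on $M_0$ and $\bar z=0$ on $\operatorname{supp}\mu$. If $q\ge2$, let $\mathcal T$ be the set of $\theta\in M_0\cap(0,1)$ with $\widehat y''(\theta)>0$. If $q=1$, let $\mathcal T=\emptyset$. Assume:

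(A4) For every critical direction $\bar u\neq0$,

$$\mathcal Q(\bar u):=\int_0^1D^2_{(x,u)}\widehat H(\bar x,\bar u)^2dt+\int D^2\widehat\varphi\,(\bar x)^2d\mu+\sum_{\theta\in\mathcal T}\mu(\{\theta\})\frac{\bar z'(\theta)^2}{\widehat y''(\theta)}>0.$$

The sum is the curvature term of Bonnans and Hermant (2009). It is nonnegative, so including it weakens the assumption.

We call $(x,u,w)$ a *path* if $u\in L^2$, $w$ is continuous,

$$x=x_0+I(f(x)+F(x)u)+w,\qquad\varphi(x)\le0,$$

and, in the case $q\ge2$, $y'=\psi_1(x)$. Almost every realization of an admissible process is a path, with $w=\sigma\int_0^\cdot\Sigma(x)\,dW$. For a path define

$$\begin{aligned}\mathcal E(t,a)&=g(\widehat x,\widehat u+a)-\widehat g-D_u\widehat g\,a\ \ge\ \tfrac\alpha2|a|^2,\\\mathcal S&=\int y\,d\mu+\int_0^1\mathcal E(t,\Delta u)\,dt,\\\mathcal D&=J(x,u)-V_0-\int_0^1D_x\widehat Hw\,dt-\int D\widehat\varphi\,w\,d\mu.\end{aligned}$$

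For admissible processes,

$$\mathbb EJ-V_0=\mathbb E\mathcal D,\qquad\mathbb E\|w\|_\infty^2\le C\sigma^2.\tag{11}$$

LEMMA 3 *If* (A1)–(A3) *hold, then every path satisfies*

$$\|\Delta x\|_\infty+\|v\|_2\le C(\|\Delta u\|_2+\|w\|_\infty),\tag{12}$$

$$\mathcal D-\mathcal S=\int_0^1\big[H(x,u,p)-H(\widehat x,u,p)-D_x\widehat H\Delta x\big]dt+\int\big[\varphi(x)-\widehat\varphi-D\widehat\varphi\Delta x\big]d\mu,\tag{13}$$

$$|\mathcal D-\mathcal S|\le C\|\Delta x\|_\infty(\|\Delta x\|_\infty+\|\Delta u\|_2).\tag{14}$$

*Proof.* We have $(\Delta x-w)'=F(x)\Delta u+O(|\Delta x|)$ and $v=b(x)\Delta u+O(|\Delta x|)$. Gronwall's lemma gives (12).

By (10) and Fubini's theorem,

$$\int_0^1\langle p,(\Delta x-w)'\rangle dt=\int_0^1D_x\widehat H(\Delta x-w)\,dt+\int D\widehat\varphi(\Delta x-w)\,d\mu.$$

Together with $\mathcal E(t,\Delta u)=H(\widehat x,u,p)-\widehat H$ and $\widehat\varphi=0$ on $M_0$, this yields (13). The derivatives $D^2_{xx}H(\cdot,\widehat u,p)$, $D^2_{xu}H(\cdot,\cdot,p)$ and $D^2\varphi$ are bounded, so (14) follows. ∎

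Quadratic growth alone would lose the constant in (1). The second part of the next lemma retains it. For $\delta>0$ put

$$U_\delta=\{t\mid\operatorname{dist}(t,\operatorname{supp}\mu)<\delta\},\quad v_\delta=v\,1_{\{|\Delta u|\le\delta\}},\quad\mathcal B_\delta=\int_0^1y\nu\,dt+\frac12\int_{U_\delta}rv_\delta^2\,dt.$$

LEMMA 4 *Let* (A1)–(A4) *hold.*

(i) *There is $c>0$ such that $\mathcal D\ge c\,\mathcal S-\|w\|_\infty^2/c$ for all paths.*

(ii) *For each $\epsilon\in(0,1)$ there is $\delta>0$ such that $\mathcal D\ge(1-\epsilon)\mathcal B_\delta-\|w\|_\infty^2/\delta$ for all paths with $\|\Delta u\|_2\le\delta$.*

*Proof.* Suppose that one of the assertions fails. Choose paths $(x_i,u_i,w_i)$ that violate it with $c=1/i$ or $\delta=1/i$, respectively. In case (i) set $\epsilon=1$. Put $\rho_i=\|\Delta u_i\|_2$, and let $\mathcal B^i$ be the value of $\mathcal B_{1/i}$ on the $i$-th path.

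By (12) and (14),

$$|\mathcal D_i-\mathcal S_i|\le C(\rho_i^2+\|w_i\|_\infty^2),\qquad\mathcal B^i\le\mathcal S_i+C(\rho_i^2+\|w_i\|_\infty^2).$$

In both cases it follows that $\rho_i>0$ for large $i$, and

$$\mathcal S_i=O(\rho_i^2),\qquad\|w_i\|_\infty=o(\rho_i),\qquad\mathcal D_i\le(1-\epsilon)\mathcal B^i+o(\rho_i^2).\tag{15}$$

We pass to subsequences without further mention.

*Step 1: $\rho_i\to0$.* Only case (i) needs an argument. The lower bound on $g$ and (15) show that $\rho_i$ is bounded. Hence $w_i\to0$ and $\limsup J(x_i,u_i)\le V_0$. The controls converge weakly, and the states uniformly, to a feasible pair of $(\mathrm O)_0$. By lower semicontinuity and (A3), this pair is $(\widehat x,\widehat u)$. Now (14) and (15) give $\mathcal S_i\to0$, so $\rho_i\to0$.

*Step 2: the limit direction.* We have $\Delta u_i/\rho_i\rightharpoonup\bar u$ in $L^2$, while $\Delta x_i/\rho_i\to\bar x$ and $z_i/\rho_i\to\bar z$ uniformly. Since $z_i=y_i\ge0$ on $M_0$ and $\int y_i\,d\mu=O(\rho_i^2)$, the direction $\bar u$ is critical.

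Apply Taylor's formula to (13). The averaged mixed derivatives of $H$ are bounded and converge in measure. Therefore

$$\frac{\mathcal D_i-\mathcal S_i}{\rho_i^2}\to\frac12\int_0^1\big[D^2_{(x,u)}\widehat H(\bar x,\bar u)^2-\langle R\bar u,\bar u\rangle\big]dt+\frac12\int D^2\widehat\varphi\,(\bar x)^2d\mu.\tag{16}$$

If $q\ge2$, then also $z_i'/\rho_i\to\bar z'$ uniformly. So, for $\theta\in\mathcal T$ and $a\in\mathbb R$,

$$0\le y_i(\theta+\rho_ia)=y_i(\theta)+\rho_i^2\big(\tfrac12\widehat y''(\theta)a^2+\bar z'(\theta)a+o(1)\big).$$

Choosing the best $a$ and using Fatou's lemma, we get

$$\liminf\rho_i^{-2}\int y_i\,d\mu^\perp\ge\frac12\sum_{\theta\in\mathcal T}\mu(\{\theta\})\frac{\bar z'(\theta)^2}{\widehat y''(\theta)}.\tag{17}$$

*Step 3: the oscillating part.* Let $E_i=\{|\Delta u_i|\le\max(1/i,\sqrt{\rho_i})\}$. Then $|E_i|\to1$, and $\xi_i:=1_{E_i}\Delta u_i/\rho_i-\bar u$ tends weakly to zero. Put

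$$X_i=\rho_i^{-2}\int_0^1y_i\nu\,dt+\frac12\int_0^1\langle R\xi_i,\xi_i\rangle dt+\rho_i^{-2}\int_{[0,1]\setminus E_i}\mathcal E(t,\Delta u_i)\,dt.$$

Expanding $\mathcal E$ on $E_i$ and using (16) and (17), we obtain

$$\mathcal D_i/\rho_i^2\ge X_i+\tfrac12\mathcal Q(\bar u)+o(1).$$

By (9), $v_i/\rho_i=\widehat b\xi_i+\bar z^{(q)}+o(1)$ in $L^2(E_i)$. Since $\bar z$ vanishes on $\operatorname{supp}\mu$, so does $\bar z^{(q)}$, almost everywhere. Hence the norm of $\bar z^{(q)}$ in $L^2(U_{1/i})$ tends to zero. Moreover, $r(\widehat b\xi_i)^2\le\langle R\xi_i,\xi_i\rangle$ by the Cauchy–Schwarz inequality. Thus $\mathcal B^i/\rho_i^2\le X_i+o(1)$.

Now (15) gives $\epsilon X_i+\frac12\mathcal Q(\bar u)\le o(1)$. By (A4), $\bar u=0$ and $X_i\to0$. But $\bar u=0$ implies $X_i\ge\alpha/2$, a contradiction. ∎

## 4. Sensitivity analysis with respect to the noise

All limits in this section are taken as $\sigma\to0+$. By $\eta=\eta(\sigma)$ we denote a scale with $\eta\to0$ and $\sigma^2=o(\eta)$. Put $S=1+\sup|s|$.

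We first show that a strategy for the chain can be realized in the nonlinear system. The noise that the strategy does not account for is passed to the tube of Lemma 1.

PROPOSITION 3 *Let* (A1)–(A3) *hold. For small $\sigma$, let $\tau$ be as in Lemma 1 on $[0,1]$, with $C_\tau$ independent of $\sigma$. Let $z_1$ start at rest and satisfy $z_1^{(q)}=v_1+\sigma\beta\dot W$, where $|\beta|\le S$. Assume:*

(a) $\widehat y+z_1\ge4S\sigma\tau^{q-1/2}$ *on $[0,1]$, almost surely;*

(b) $\sigma^2\int_0^1dt/\tau=O(\eta)$, $\ \sigma^2=o(\min\tau)$, $\ \mathbb E\|v_1\|_2^2=O(\eta)$, $\ \mathbb E\|Iv_1\|_2^2=o(\eta)$;

(c) $\lim_{N\to\infty}\limsup_{\sigma\to0}\eta^{-1}\mathbb E\int_0^1v_1^2\,1_{\{\tau v_1^2>N\sigma^2\}}dt=0$.

*Put $\mathcal R=\sigma^2\mathbb E\int_0^1|\widehat s-\beta|^2dt/\tau$. Then, with $C$ depending only on the data and $C_\tau$,*

$$V_\sigma-V_0\le\mathbb E\!\int(z_1+4S\sigma\tau^{q-1/2})\,d\mu+\frac12\mathbb E\!\int_0^1rv_1^2dt+C\Big(\mathcal R+\sqrt{\mathcal R\,\mathbb E\|v_1\|_2^2}\Big)+o(\eta).\tag{18}$$

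*Proof.* Put $e(t,x)=R^{-1}b(x)^*/(b(x)R^{-1}b(x)^*)$. Then $be=1$ and $\langle R\widehat e,\widehat e\rangle=r$. Couple the state equation with (3), where $a=2S\sigma$ and $dM=\sigma(s(x)-\beta)\,dW$. Let $(z_2,v_2)$ be the pair given by Lemma 1, and use the feedback

$$u=\widehat u+e(t,x)\big[v_1+v_2-\sigma^2\iota(x)-\psi_q(x)-b(x)\widehat u+\widehat y^{(q)}\big].$$

The coefficients of the coupled system are locally Lipschitz on $\{b(x)\ne0,\ |\zeta_q|<\pi a/2\}$, with Lipschitz constants almost surely integrable in time. So there is a maximal strong solution.

Along this solution, (8) gives $z=z_1+z_2$. By (a) and (4), $y\ge0$, and hence $|b(x)|\ge\alpha$. Lemma 1, applied to $M$ stopped at the end of the interval of existence, shows that $\zeta_q$ stays away from $\pm\pi a/2$. Gronwall's lemma excludes explosion of $x$. Thus the solution is global and admissible. By (b), (4) and Gronwall's lemma, $\mathbb E\|\Delta x\|_\infty^2=O(\eta)$.

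Since $s$ is Lipschitz, (4) now gives $\mathbb E\|v_2\|_2^2\le C\mathcal R+o(\eta)$. Splitting according to whether $\tau v_1^2>N\sigma^2$, we get from (b) and (c)

$$\mathbb E\int_0^1v_1^2\min\{1,|v_1|+\|\Delta x\|_\infty\}\,dt=o(\eta).\tag{19}$$

Consequently, $\varrho=|v_2|+\sigma^2+|v_1|\min\{1,|\Delta x|\}$ satisfies $\mathbb E\|\varrho\|_2^2\le C\mathcal R+o(\eta)$. The definition of $u$ gives

$$|\Delta u-\widehat ev_1|+|F(x)\Delta u-\widehat F\widehat ev_1|\le C(|\Delta x|+\varrho).$$

The map $v_1\mapsto I(\widehat F\widehat ev_1)$ is compact from $L^2$ to $C[0,1]$, and $I$ is injective. Hence, for every $\epsilon>0$,

$$\|I(\widehat F\widehat ev_1)\|_\infty\le\epsilon\|v_1\|_2+C_\epsilon\|Iv_1\|_2.$$

By (b), the mean square of the left-hand side is $o(\eta)$. Another application of Gronwall's lemma yields

$$\mathbb E\|\Delta x\|_\infty^2+\mathbb E\|\Delta u-\widehat ev_1\|_2^2\le C\mathcal R+o(\eta).$$

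By (19), $\mathbb E\int\mathcal E(t,\widehat ev_1)dt=\frac12\mathbb E\int rv_1^2dt+o(\eta)$. Finally, $|D_a\mathcal E(t,a)|\le C|a|$, and $y=z_1+z_2$ on $M_0$. So (4), (11) and (14) give (18). ∎

We turn to lower bounds. Consider admissible processes with $\mathbb EJ\le V_0+O(\eta)$. Lemma 4(i), (11) and (12) imply

$$\mathbb E\big[\mathcal S+\|\Delta u\|_2^2+\|\Delta x\|_\infty^2+\|v\|_2^2\big]=O(\eta).\tag{20}$$

Given $\epsilon$, take $\delta$ from Lemma 4(ii) and put $A=\{\|\Delta u\|_2\le\delta\}$. Then $\mathbb P(A^c)=O(\eta)$ and

$$\mathbb EJ-V_0\ge(1-\epsilon)\,\mathbb E[1_A\mathcal B_\delta]+c\,\mathbb E[1_{A^c}\mathcal S]-O(\sigma^2).\tag{21}$$

LEMMA 5 *Let* (A1)–(A3) *hold, let $\eta=\sigma^{4q/(2q+1)}$, and let admissible processes satisfy* (20). *Then, for every $\delta>0$ and every bounded Borel function $\phi\ge0$,*

$$\liminf\frac1\eta\,\mathbb E\Big[1_A\Big(\int_0^1\phi\,y\nu\,dt+\frac12\int_{U_\delta}rv_\delta^2dt\Big)\Big]\ge c_q\int_0^1\phi^{\frac2{2q+1}}\omega\,dt.$$

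*Proof.* We work along a sequence that realizes the lower limit. Put $h=\sigma^{2/(2q+1)}$, so that $\eta=\sigma^2/h=\sigma h^{q-1/2}$. Fix $L>0$. On a window $[t,t+Lh]$, equation (8) reads $z^{(q)}=v_\delta+\sigma\widehat s(t)\dot W+\dot N^t$, where

$$N^t=\int_t^\cdot(v-v_\delta+\sigma^2\iota(x))\,dt'+\sigma\int_t^\cdot(s(x)-\widehat s(t))\,dW.$$

By (20), $\mathbb E\|v-v_\delta\|_1\le\delta^{-1}\mathbb E\int|v||\Delta u|=O(\eta)$. Doob's inequality and the continuity of $\widehat s$ then give

$$\int_0^{1-Lh}\mathbb E\max_{[t,t+Lh]}|N^t|\,dt=O(h\eta)+o(\sigma\sqrt h)=o(\sigma\sqrt h).$$

Along a subsequence, the integrand is therefore $o(\sigma\sqrt h)$ for almost every $t$.

Fix such a $t<1$ at which $\widehat s(t)\ne0$ and $\phi\nu$ is positive and approximately continuous. With all coefficients evaluated at $t$, put $\ell=(r|\widehat s|/(\phi\nu))^{2/(2q+1)}$. Then

$$|\widehat s|\,\ell^{q-1/2}\phi\nu=r|\widehat s|^2/\ell=\phi^{\frac2{2q+1}}\omega.$$

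Consider, on $[0,T]$ with $T=L/\ell$, the rescaled processes

$$\frac{z(t+\ell h\,\cdot)}{\sigma|\widehat s(t)|(\ell h)^{q-1/2}},\qquad\frac{\sqrt{\ell h}\;v_\delta(t+\ell h\,\cdot)}{\sigma|\widehat s(t)|}.$$

They satisfy the assumptions of Lemma 2. For the sets $E_i$ we take the rescaled sets on which $\phi\nu\ge(1-\epsilon')(\phi\nu)(t)$, with $\epsilon'\in(0,1)$ arbitrary. On these sets $z=y\ge0$. Also, the window lies in $U_\delta$ for small $\sigma$. Hence

$$\liminf\frac1{\eta Lh}\mathbb E\Big[1_A\int_t^{t+Lh}\big(\phi\,y\nu+\tfrac121_{U_\delta}rv_\delta^2\big)dt'\Big]\ge\big(\phi^{\frac2{2q+1}}\omega\big)(t)\,\frac{\gamma(L/\ell)}{L/\ell}.$$

At almost all remaining $t$ we have $\phi\omega=0$. Integrate in $t$, using Fubini's theorem and Fatou's lemma. Then let $L\to\infty$ and use (7). ∎

We can now prove the principal result.

THEOREM 1 *Let* (A1)–(A4) *hold. Put $\eta=\sigma^{4q/(2q+1)}$ and $\Lambda=c_q\int_0^1\omega\,dt$. Then $(\mathrm O)_\sigma$ is feasible for small $\sigma$, and*

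$$V_\sigma=V_0+\Lambda\eta+o(\eta).\tag{22}$$

*Let $(x_\sigma,u_\sigma)$ be admissible processes with $\mathbb EJ(x_\sigma,u_\sigma)\le V_\sigma+o(\eta)$. Then, for every Borel set $E\subset[0,1]$,*

$$\frac1\eta\,\mathbb E\int_E|\varphi(x_\sigma)|\,\nu\,dt\to\frac{2c_q}{2q+1}\int_E\omega\,dt.\tag{23}$$

*If $\Lambda>0$, then $\eta^{-1}\mathbb E\|u_\sigma-\widehat u\|_2^2$ lies between two positive constants for small $\sigma$.*

*Proof. Upper bound.* Fix $\epsilon\in(0,1)$. Take $T$, $\chi$ and the processes from Proposition 2, and denote the latter by $(z_*,v_*)$.

There are step functions $\tilde s$, nowhere zero, and $\ell>0$ such that $\|\tilde s-\widehat s\|_\infty\le\epsilon$ and

$$\int_0^1\max\big\{|\tilde s|\,\ell^{q-1/2}\nu,\ r|\tilde s|^2/\ell\big\}dt\le\int_0^1\omega\,dt+\epsilon.\tag{24}$$

Indeed, the pointwise infimum over $\ell$ is $\omega$ with $\tilde s$ in place of $\widehat s$. Choose $\tilde s$ close to $\widehat s$, truncate the minimizing $\ell\in(0,\infty]$ to $[1/k,k]$, and approximate the result by step functions. Dominated convergence applies in both approximations of $\ell$.

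Choose a finite union $E_*$ of disjoint intervals, on each of which $\tilde s$ and $\ell$ are constant, such that $|E_*|\ge1-\epsilon$ and

$$\mu^\perp(E_*)\,\max\big(|\tilde s|\ell^{q-1/2}\big)\,\max_t\mathbb Ez_*(t)\le\epsilon.\tag{25}$$

This is possible because $\mu^\perp$ is singular.

Let $h=\sigma^{2/(2q+1)}$. Fill each of these intervals with as many consecutive blocks of length $T\ell h$ as it holds. On the block starting at $t_0$ put

$$z_1(t)=\sigma|\tilde s|(\ell h)^{q-1/2}z_*\Big(\frac{t-t_0}{\ell h}\Big),$$

where $z_*$ is driven by the Brownian motion $\tilde s\,(W(t_0+\ell h\,\cdot)-W(t_0))/(|\tilde s|\sqrt{\ell h})$. Put $z_1=0$ outside the blocks.

Since $z_*$ is at rest at both ends, $z_1^{(q)}=v_1+\sigma\beta\dot W$ on $[0,1]$. On each block, $v_1=\sigma|\tilde s|(\ell h)^{-1/2}v_*$ and $\beta=\chi\tilde s$, with rescaled arguments. Averaging of periodic functions, (24) and (25) give

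$$\limsup\frac1\eta\,\mathbb E\Big[\int z_1d\mu+\frac12\int_0^1rv_1^2dt\Big]\le(c_q+\epsilon)\Big(\int_0^1\omega\,dt+\epsilon\Big)+\epsilon.$$

Also, $\limsup\|\widehat s-\beta\|_2^2\le C\epsilon$.

Take the constant $\tau=\sqrt\epsilon\,h$. Then $\limsup\mathcal R/\eta\le C\sqrt\epsilon$ and $\sigma\tau^{q-1/2}\le\epsilon^{1/4}\eta$. Condition (c) follows from the integrability of $v_*^2$. Condition (b) holds because $Iv_1=z_1^{(q-1)}-\sigma\int\beta\,dW$ has mean square $O(\sigma^2)$.

Since $z_1\ge0$ and $\widehat y(0)>0$, condition (a) holds after we add $C\epsilon^{1/4}\eta\,t^q$ to $z_1$. This changes $v_1$ by $O(\eta)=o(\sigma)$, which does not affect (b) or (c). Proposition 3 now gives feasibility and

$$\limsup(V_\sigma-V_0)/\eta\le\Lambda+C\epsilon^{1/4}.$$

*Lower bound.* By the upper bound, the processes $(x_\sigma,u_\sigma)$ satisfy (20). Inequality (21) and Lemma 5 with $\phi=1$ give $\liminf(V_\sigma-V_0)/\eta\ge(1-\epsilon)\Lambda$. Since $\epsilon$ is arbitrary, (22) follows.

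*Nearly optimal processes.* The same inequalities show that

$$\limsup\frac{\mathbb E[1_A\mathcal B_\delta]}\eta\le\frac\Lambda{1-\epsilon},\qquad\limsup\frac{\mathbb E[1_{A^c}\mathcal S]}\eta\le\frac{\epsilon\Lambda}c.$$

Apply Lemma 5 with $\phi=1+a1_E$, where $|a|<1$, and subtract the first bound. Use the second bound to remove $1_A$, and let $\epsilon\to0$. We obtain

$$\liminf\frac a\eta\,\mathbb E\int_Ey\nu\,dt\ge\big((1+a)^{\frac2{2q+1}}-1\big)\,c_q\int_E\omega\,dt.$$

Dividing by $a$ and letting $a\to0$ from both sides gives (23).

Finally, Lemma 5 and (23) imply

$$\liminf\frac1{2\eta}\mathbb E\int_0^1rv^2dt\ge\frac{2q-1}{2q+1}\Lambda.$$

Together with (12) and (20), this proves the last assertion. ∎

EXAMPLE 1 Let $q\ge2$. Minimize $\mathbb E\int_0^1(y+\frac12u^2)dt$ subject to $y^{(q)}=u+\sigma\dot W$ and $y\ge0$, with given initial data such that $y(0)>0$. Conditions (A1)–(A4) hold, and $r=|\widehat s|=1$. On $(0,1)$ we have $\mu=1+(-1)^q\widehat y^{(2q)}$ in the sense of distributions, so $\nu=1$ almost everywhere on $M_0$. Hence

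$$V_\sigma-V_0=(c_q|M_0|+o(1))\,\sigma^{4q/(2q+1)}.$$

The exponent is $8/5$ for $q=2$. For $q=3$, which is the chattering problem of Robbins (1980), it is $12/7$.

If $\mu$ is singular, then $\Lambda=0$. We determine the next scale in the basic case of this kind. Assume:

(A5) $q\ge2$, the set $\Theta=\operatorname{supp}\mu$ is finite and nonempty, and $\widehat y(t)\ge\alpha(t-\theta)^2$ near each $\theta\in\Theta$.

The point $1$ may belong to $\Theta$, and the rest of the contact set is arbitrary.

THEOREM 2 *Let* (A1)–(A5) *hold, and put $\eta=\sigma^2\log(1/\sigma)$. Then*

$$V_\sigma=V_0+\eta\sum_{\theta\in\Theta}r(\theta)|\widehat s(\theta)|^2+o(\eta).$$

*Proof.* Put

$$L=\log\frac1\sigma,\qquad\tau_0=\sigma^{\frac2{2q-1}},\qquad\Pi(t)=\prod_{\theta\in\Theta}(t-\theta),\qquad\tau=(\Pi^2+\tau_0^2)^{1/2}.$$

The function $\tau$ satisfies the assumption of Lemma 1 uniformly in $\sigma$. It is comparable to $\operatorname{dist}(\cdot,\Theta)+\tau_0$, so $\int_0^1dt/\tau=O(L)$. Note that $\tau_0\ge\sigma^{2/3}$.

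Fix $\delta'>0$ so small that the intervals $[\theta-\delta',\theta+\delta']$, $\theta\in\Theta$, are disjoint and do not contain $0$. For a given $\theta$, put $t_0=\theta-\delta'$ and $t_1=\theta-(\sigma L)^{2/(2q-1)}$. For $t\le\theta$ define

$$k(t)=\frac{(\theta-t)^{q-1}}{(q-1)!},\quad K(t)=\int_t^\theta k^2,\quad\lambda(t)=\sigma\int_0^t1_{[t_0,t_1]}\frac kK\,\widehat s\,dW,\quad v^\theta=-k\lambda.$$

We have $k^2/K=(2q-1)/(\theta-t)$. By Fubini's theorem,

$$\Gamma_\theta:=\mathbb E\int_0^\theta(v^\theta)^2dt=\sigma^2\int_{t_0}^{t_1}\frac{k^2}K|\widehat s|^2dt=2|\widehat s(\theta)|^2\eta+o(\eta).\tag{26}$$

The variable $\lambda(t)$ is centered Gaussian, with variance at most $C\sigma^2/K(t\wedge t_1)$. Doob's inequality gives

$$\mathbb E\Big(k(t)\max_{[0,t]}|\lambda|\Big)^4\le\frac{C\sigma^4}{\tau(t)^2},\qquad\mathbb E\lambda(\theta)^2\le\frac C{L^2}.\tag{27}$$

*Upper bound.* Put $\beta^\theta=\widehat s\,1_{[t_0,t_1]\cup[\theta,1]}$ and

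$$Y(t)=\sigma\Big|\int_0^t\beta^\theta dW\Big|+\int_0^\theta k(t')\,|\lambda(t'\wedge t)|\,dt'.$$

This process is continuous and adapted. By (27), $\mathbb E\max Y\le C\sigma$. Fix $N$, and let $\vartheta$ be the first time at which $Y=N\sigma$. Then $\mathbb P(\vartheta\le1)\le C/N$.

Let $z_\theta$ start at rest and satisfy

$$z_\theta^{(q)}=-1_{[0,\theta]}\,k\,\lambda(\cdot\wedge\vartheta)+\sigma1_{[0,\vartheta]}\beta^\theta\dot W.$$

Then $|z_\theta^{(j)}|\le N\sigma$ for $j<q$. By Taylor's formula,

$$z_\theta(\theta)=\int_0^\theta k\,dz_\theta^{(q-1)}=\int_0^\theta d\big(K\lambda(\cdot\wedge\vartheta)\big)=0.$$

Since $q\ge2$, it follows that $|z_\theta(t)|\le N\sigma|t-\theta|$.

Let $\chi_\theta$ be smooth, with values in $[0,1]$, equal to $1$ for $t\le\theta+\delta'/2$ and to $0$ for $t\ge\theta+\delta'$. Set

$$z_1=\sum_{\theta\in\Theta}\chi_\theta z_\theta+N't^q(\sigma\Pi^2+\sigma^2).$$

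We have $\sigma\tau^{q-1/2}\le C(\sigma\operatorname{dist}(t,\Theta)+\sigma^2)$. Condition (a) of Proposition 3 therefore follows from

$$\widehat y+N't^q(\sigma\Pi^2+\sigma^2)\ge(N+C)\big(\sigma\operatorname{dist}(t,\Theta)+\sigma^2\big).$$

This holds for a large fixed $N'$ and all small $\sigma$. Near $\Theta$ it follows from (A5) and Young's inequality. Near $0$ it follows from $\widehat y(0)>0$. Elsewhere $t^q\Pi^2$ is bounded away from zero.

The drift $v_1$ differs from the sum of the drifts of the $z_\theta$ by $O(\sigma)$, uniformly, and $\|v_1\|_1=O(\sigma)$. So (26) and (27) imply (b) and (c). On $\Theta$ we have $z_1+4S\sigma\tau^{q-1/2}=O(\sigma^2)$.

On $[t_0,t_1]\cup[\theta,\theta+\delta'/2]$ we have $\beta=\widehat s$, unless $\vartheta\le1$. Outside these sets, the integral of $1/\tau$ is $O(\log L)$. Hence $\mathcal R\le C\eta/N+o(\eta)$. Stopping does not increase $\mathbb E\lambda^2$, so (18) and (26) give

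$$\limsup\frac{V_\sigma-V_0}\eta\le\sum_{\theta\in\Theta}|\widehat s(\theta)|^2\max_{[\theta-\delta',\theta]}r+CN^{-1/2}.$$

Let $N\to\infty$ and then $\delta'\to0$.

*Lower bound.* Take admissible processes with $\mathbb EJ\le V_\sigma+o(\eta)$. They satisfy (20) and (21). Let $\delta'<\delta$. By (8),

$$y(\theta)=\int_0^\theta k\,\big[(v+\sigma^2\iota(x))\,dt+\sigma s(x)\,dW\big].$$

Multiply by $\lambda(\theta)$ and take expectations. Since $\lambda$ is a martingale and $\mathbb E\|\Delta x\|_\infty\to0$, we get

$$\mathbb E[\lambda(\theta)y(\theta)]=-\mathbb E\int_{t_0}^\theta v\,v^\theta dt+\Gamma_\theta+o(\eta).$$

Because $\mu(\{\theta\})>0$, (20) gives $\mathbb Ey(\theta)+\mathbb Ey(\theta)^2=O(\eta)$. For any $a>0$, split the left-hand side according to whether $|\lambda(\theta)|\le a$. By (27) and the Gaussian tail bound, its absolute value is at most $Ca\eta+C\exp(-a^2L^2/C)$. Hence it is $o(\eta)$, and

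$$\mathbb E\int_{t_0}^\theta v\,v^\theta dt=\Gamma_\theta+o(\eta).\tag{28}$$

The processes $v$ and $1_Av_\delta$ differ on a set of $\mathbb P\otimes dt$ measure $O(\eta)$. By (27), $\mathbb E\int(v^\theta)^4dt\le C\sigma^4/\tau_0\le C\sigma^{10/3}$. Hölder's inequality shows that replacing $v$ by $1_Av_\delta$ in (28) causes an error $O(\eta^{3/4}\sigma^{5/6})=o(\eta)$. Therefore

$$\mathbb E\Big[1_A\int_{t_0}^\theta v_\delta^2dt\Big]\ge2\,\mathbb E\int_{t_0}^\theta1_Av_\delta v^\theta dt-\Gamma_\theta=\Gamma_\theta+o(\eta).$$

By (21) and (26),

$$\liminf\frac{V_\sigma-V_0}\eta\ge(1-\epsilon)\sum_{\theta\in\Theta}|\widehat s(\theta)|^2\min_{[\theta-\delta',\theta]}r.$$

Letting $\delta'\to0$ and $\epsilon\to0$ completes the proof. ∎

Thus the cost of noise along boundary arcs depends on the order of the constraint and on the density of the multiplier. The leading contribution of a nondegenerate touch point depends neither on the order nor on the size of the atom.

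Both theorems concern a single constraint and unrestricted controls, and the proofs use the global form of (A1) and (A2). For $q\ge2$ the constant $c_q$ is characterized by (5) and (7), but we have no closed form for it. If $\mu$ is singular and (A5) fails, we have shown only that $V_\sigma-V_0=o(\sigma^{4q/(2q+1)})$. Directional differentiability with respect to deterministic parameters is not addressed here.
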